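# A self-adaptive prediction-correction method with $\tilde O(\kappa^{3/2})$ complexity for monotone linear variational inequalities on boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global rates of classical projection methods for monotone linear variational inequalities depend on the data vectors, and can be arbitrarily poor for a fixed matrix. This article presents a method that removes this dependence, up to logarithms. Consider a solvable problem on a box, with a positive semidefinite, possibly nonsymmetric matrix $M\neq0$ whose norm is known within a factor of two. In exact arithmetic, the method reaches relative residual $\varepsilon$ with $\kappa^{3/2}\,\mathrm{polylog}(\kappa/\varepsilon)$ projections and products with $M$. Here $\kappa$ is $\|M\|$ divided by the smallest nonzero singular value of any principal submatrix. The method needs neither $\kappa$ nor $M^\top$. The bound is unchanged if any separable maximal monotone term, given by its resolvents, is added and the problem remains solvable. We do not prove that the exponent $3/2$ is optimal.

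**Keywords.** Linear variational inequalities, Linear complementarity problems, Prediction-correction method, Self-adaptive parameter, Iteration complexity

**AMS Subject Classification:** 90C33, 90C25, 65K15

## 1 Introduction

Let $H$ be a positive semidefinite matrix, not necessarily symmetric. Many network equilibrium models ask for a point $x^*\in S$ with

$$(x-x^*)^\top(Hx^*+c)\ge0,\quad\forall x\in S,$$

where $S=\{x\in X\mid Ax=b\}$ or $S=\{x\in X\mid Ax\ge b\}$, and $X$ is a box, possibly unbounded. With a multiplier $y\in Y$, where $Y=R^m$ or $R^m_+$, the problem becomes: find $u^*\in\Omega=X\times Y$ such that

$$(\mathrm{LVI}(M,q,\Omega))\qquad (u-u^*)^\top(Mu^*+q)\ge0,\quad\forall u\in\Omega,\tag{1}$$

where

$$M=\begin{pmatrix}H&-A^\top\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix}.$$

We study (1) for every positive semidefinite $M\ne0$ and every box $\Omega$. This includes linear programs, convex quadratic programs and monotone linear complementarity problems.

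Projection and contraction methods [2,3] solve (1) by projections and matrix-vector products alone. Self-adaptive variants [1,4] also tune a parameter during the run. For example, Liu [1] predicts

$$\bar x^k=P_X[x^k-(Hx^k+c-A^\top y^k)/\mu_k],$$

corrects along a direction built from $(\mu_kI-H)(x^k-\bar x^k)$, and changes $\mu_k$ by factors $(1+\gamma_k)^{\pm1}$ with $\sum\gamma_k<\infty$. The theory shows that such tuning preserves convergence, but not that it saves work.

Two kinds of rates are known for (1). One gives a residual of order $1/k$, up to a logarithm [5]. The other is linear and rests on an error bound [3,6]; see [7] for linear programs and [8] for a recent adaptive method. The constant in the linear rate depends on $q$ and on the bounds of $\Omega$. Example 1 below has a fixed $3\times3$ matrix on which the method of [1] needs order $1/\varepsilon$ iterations.

More is known for linear programs. For totally unimodular $A$, Hinder [9] bounds the work of a restarted primal-dual method by a polynomial in the dimensions times the largest entry of the integer vectors $b,c$, up to a logarithm. The closest earlier work is that of Cole, Hertrich, Tao and Végh [10]. By variable fixing they obtain $O(n^{1.5}m^2\|A\|_1^2\bar\kappa^3\log^3(\cdot))$ gradient steps, where $\bar\kappa$ is a circuit imbalance measure of $A$ and the data vectors enter only the logarithm. That method uses the linear objective and its dual, which a general problem (1) lacks.

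The purpose of this paper is to give a bound of this kind for the whole class (1). Put

$$\chi=\max_J\|M_{JJ}^+\|,\qquad\kappa=\|M\|\,\chi,\tag{2}$$

where $M_{JJ}^+$ is the pseudoinverse of a principal submatrix. Thus $\kappa$ measures the linear systems that remain when the active set is known. It is finite for every $M$. Let $\Delta$ be the distance from the starting point to the solution set, assumed nonempty, and let $\ell=\log_2(2+\|M\|\Delta/\varepsilon)$. Given $\|M\|$ within a factor of two, our method reaches residual $\varepsilon$ after

$$O\big(\kappa^{3/2}\,\ell^{5/2}\log^2(2\kappa\ell)\big)\tag{3}$$

projections and products with $M$, with an absolute constant (Theorem 2.2). No uniqueness, strict complementarity or nondegeneracy is assumed. Known lower bounds for strongly convex-concave quadratic saddle problems [11] exclude an exponent of $\kappa$ below $1$ for deterministic first-order methods.

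The proof has two parts.

1. We deform the graph of the normal cone around the current point, so that small forces are multiplied by $t$ while distant obstacles stay in place. Lowering $t$ geometrically halves the residual, using only proximal steps of length about $\kappa^2$.
2. The inverse of the operator has curl of order $\kappa$, whatever the deformation. So proximal steps of length about $\kappa$ can be accelerated as if there were an objective function. About $\sqrt\kappa$ of them, each costing about $\kappa$ products, make one step of length $\kappa^2$.

Several tools are borrowed. The nested scales follow the idea of double scaling for network flows [12]. Lemma 2.2 is a Hoffman bound [13] for conformal vectors as in [14], and Lemma 2.3 uses a convexity property familiar from weighted least squares [15]. The basic step is Tseng's [16], and the momentum scheme is an inexact accelerated proximal point method as in [17,18]. To our knowledge, the deformation and this use of the curl are new.

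Section 2 states the method and proves (3). Section 3 gives examples, and extensions to balls and polyhedra. Section 4 concludes.

## 2 Algorithm and Convergence

Norms are Euclidean. We write $M_{KJ}$ for the submatrix with rows $K$ and columns $J$, and extend vectors indexed by $J$ by zeros. Recall that $\|B^+\|$ is the least $C$ with $\mathrm{dist}(x,\ker B)\le C\|Bx\|$ for all $x$.

An operator $T=T_1\times\dots\times T_N$ on $R^N$ is called *separable* if every $T_i$ is maximal monotone on $R$. The graph of $T_i$ is then totally ordered, and $T_i$ is the subdifferential of a closed convex function. For these facts, Minty's theorem and Yosida approximations, see [19, Chapter 12]. We solve

$$0\in Mu+T(u).\tag{4}$$

Problem (1) is the case $T=q+N_\Omega$, where a resolvent $(I+\beta T)^{-1}$ is a projection onto $\Omega$. Any $e\in Mu+T(u)$ is called a *residual* at $u$. For (1) it bounds the usual error measure, since $\|u-P_\Omega[u-Mu-q]\|\le\|e\|$.

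**Assumptions:**

A. $T$ is separable, and its resolvents can be evaluated for every $\beta>0$.

B. $M$ is positive semidefinite, and (4) is scaled so that $1/8\le\|M\|\le1/4$.

C. Problem (4) has a solution.

By B, $4\le4\kappa\le\chi\le8\kappa$. We often use the fact that

$$v^\top Mv=0\ \Longrightarrow\ M^\top v=-Mv.\tag{5}$$

We begin with three properties of $\chi$.

**Lemma 2.1.** If $J\subset K$, then $\|M_{KJ}^+\|\le\chi$.

**Proof.** Let $V=\ker M_{JJ}$. Among the functionals $v\mapsto(Mv)_i$ on $V$, with $i\in K\setminus J$, choose a basis of their span, indexed by $E$. Put $J'=J\cup E$ and let $u\in\ker M_{J'J'}$. For $v\in V$, (5) gives

$$0=v^\top Mu=-\sum_{i\in E}(Mv)_iu_i.$$

Independence gives $u_E=0$. Hence $u\in V$ and $(Mu)_E=0$, so $(Mu)_K=0$ by the choice of $E$. Thus $\ker M_{J'J'}\subset\ker M_{KJ}$. For $x$ supported in $J$ it follows that

$$\mathrm{dist}(x,\ker M_{KJ})\le\chi\|M_{J'J'}x\|\le\chi\|M_{KJ}x\|.$$

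Q.E.D.

**Lemma 2.2.** Suppose $a_is_i=0$ for all $i$. There is a vector $v$ such that each $v_i$ lies between $0$ and $a_i$, each $-(Mv)_i$ lies between $0$ and $s_i$, and

$$\|a-v\|\le\chi\|Ma+s\|.$$

**Proof.** Let $U$ be the box with opposite corners $0,a$, and $W$ the box with opposite corners $0,s$. Let $v$ be the projection of $a$ onto the polyhedron $\{v\in U\mid-Mv\in W\}$, which contains $0$. Then

$$a-v=n-M^\top\zeta,\qquad n\in N_U(v),\quad\zeta\in N_W(-Mv).$$

Since $a\in U$ and $s\in W$,

$$\|a-v\|^2=n^\top(a-v)+\zeta^\top(s+Mv)-\zeta^\top(Ma+s)\le\|\zeta\|\,\|Ma+s\|.$$

Choose $(n,\zeta)$ with $\|\zeta\|$ minimal, and put

$$J=\{i\mid a_i\ne0,\ n_i=0\},\qquad K=\{i\mid s_i=0\text{ or }\zeta_i\ne0\}.$$

Then $J\subset K$, and $\zeta$ is supported in $K$. If $\delta$ is supported in $K$ and $(M^\top\delta)_J=0$, then $(n+\tau M^\top\delta,\zeta+\tau\delta)$ is another admissible pair for small $|\tau|$. By minimality, $\zeta\perp\ker M_{KJ}^\top$. Lemma 2.1 now gives

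$$\|\zeta\|\le\chi\|M_{KJ}^\top\zeta\|=\chi\|(a-v)_J\|.$$

The two estimates prove the lemma. Q.E.D.

**Lemma 2.3.** For $\mu>0$ and a diagonal matrix $D\ge0$, the matrix $C=(M+\mu I+D)^{-1}$ satisfies $\|C-C^\top\|\le2\chi$.

**Proof.** Let $C_J(D)$ be the inverse of $(M+\mu I+D)_{JJ}$, padded with zeros. Fix $i\in J$, and let $C'$ be its value when $D_{ii}$ is replaced by $0$. Then $C'_{ii}>0$, and the Sherman–Morrison formula gives

$$C_J(D)=C'-\frac{D_{ii}}{1+D_{ii}C'_{ii}}\,C'_{\cdot i}C'_{i\cdot}.$$

The limit as $D_{ii}\to\infty$ is $C_{J\setminus\{i\}}(D)$. So $C_J(D)$ is a convex combination of this limit and $C'$. Repeating this for each index, we find that $C$ is a convex combination of the matrices $C_J(0)$.

By (5), $\ker M_{JJ}=\ker M_{JJ}^\top$. Hence this kernel and its orthogonal complement are invariant under $M_{JJ}$. On the kernel, $C_J(0)$ equals $I/\mu$. On the complement,

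$$\|(M_{JJ}+\mu I)x\|\ge\|M_{JJ}x\|\ge\|x\|/\chi.$$

Thus $C_J(0)$ is a symmetric matrix plus a matrix of norm at most $\chi$. Q.E.D.

We now define the deformation. Let $G$ be separable with $0\in G(0)$, so that $\alpha_i\sigma_i\ge0$ whenever $\sigma\in G(\alpha)$. Let $\alpha\sqcap\sigma$ be the vector whose $i$th entry is whichever of $\alpha_i,\sigma_i$ has the smaller modulus. For $t\ge1$, define $G_t$ by

$$\mathrm{graph}\,G_t=\{(\alpha+(t-1)m,\ \sigma+(t-1)m)\mid\sigma\in G(\alpha),\ m=\alpha\sqcap\sigma\}.\tag{6}$$

The smaller coordinate of each pair is multiplied by $t$, and the difference of the two is kept. Clearly $G_1=G$.

**Lemma 2.4.** The operator $G_t$ is separable, and $(I+G_t)^{-1}$ can be evaluated with two resolvents of $G$.

**Proof.** We work in one coordinate. The number $m$ is the median of $\alpha,\sigma,0$, which is nondecreasing in $\alpha$ and $\sigma$. Hence $G_t$ is monotone.

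The sum of the two coordinates in (6) is the one of smaller modulus among

$$l_1=\alpha+(2t-1)\sigma,\qquad l_2=(2t-1)\alpha+\sigma.$$

Both increase strictly along the graph of $G$. Given $p$, each of the equations $l_1=p$ and $l_2=p$ is solved on this graph by one resolvent. At the solution farther from the origin, the sum equals $p$. This evaluates $(I+G_t)^{-1}(p)$, and maximality follows from Minty's theorem. Q.E.D.

The method has two layers. The inner layer approximates the zero of

$$\Psi(z)=(M+\mu I)z+\tilde q+\tilde G(z),\tag{7}$$

where $\mu>0$ and $\tilde G$ is maximal monotone.

**Algorithm 2.1 An Accelerated Prediction-correction Procedure.**

Step 0. Take $r^0\in\Psi(z^0)$, a number $\nu\ge4$ with $\mu\nu\le1/4$, and an integer $k^*\ge1$. Set $\theta=\sqrt{\mu\nu}$, $\lambda=5\nu$, $B=M+(\mu+1/\lambda)I$, $p^0=z^0$ and $k=0$.

Step 1. Set $w=(z^k+\theta p^k)/(1+\theta)$ and $x=w$.

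Step 2. (prediction step) Compute

$$\bar x=(I+\tilde G)^{-1}(x-Bx-\tilde q+w/\lambda),\qquad d=(I-B)(x-\bar x),\qquad r=d+(w-\bar x)/\lambda.$$

Step 3. (correction step) If $\|d\|>\|r\|/2$, replace $x$ by $x-d$ and go to Step 2.

Step 4. Set $z^{k+1}=\bar x$, $r^{k+1}=r$ and

$$p^{k+1}=(1-\theta)p^k+\theta(z^{k+1}-r^{k+1}/\mu).$$

Increase $k$ by one. If $k=k^*$, return $(z^k,r^k)$. Otherwise go to Step 1.

The outer layer is stated for an operator $T$ that is strongly monotone with a known modulus $\eta\in(0,1/2]$. Theorem 2.2 removes this requirement.

**Algorithm 2.2 A Self-adaptive Prediction-correction Method.**

Step 0. Take any $u^0$ and $\varepsilon>0$. Set

$$u=(I+T)^{-1}(u^0-Mu^0),\quad e=(I-M)(u^0-u),\quad\nu=4,\quad L=1+\lceil\log_2(1/\eta)\rceil.$$

Step 1. If $\|e\|\le\varepsilon$, return $(u,e)$. Otherwise put $G(a)=T(u+a)+Mu-e$, $a^0=s^0=0$, and

$$\mu=\frac1{2000L\nu^2},\qquad\theta=\sqrt{\mu\nu},\qquad k^*=\Big\lceil\frac2\theta\ln\frac{10\nu}{\theta\mu}\Big\rceil.$$

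Step 2. (sweep) For $j=1,\dots,L$, put $t=2^{L-j}$ and $\hat m=(a^{j-1}\sqcap s^{j-1})/2$. Apply Algorithm 2.1 to

$$\Psi(z)=Mz+G_t(z)+te+\mu(z-a^{j-1}),$$

starting from

$$z^0=a^{j-1}-\hat m,\qquad r^0=Mz^0+s^{j-1}-\hat m+te-\mu\hat m.$$

From its output $(z,r)$, set $a^j=z$ and $s^j=r-Mz-te-\mu(z-a^{j-1})$.

Step 3. (adjust $\nu$) Let $e^+=e+Ma^L+s^L$. If $\|e^+\|\le\|e\|/2$, replace $(u,e)$ by $(u+a^L,e^+)$. Otherwise double $\nu$. Go to Step 1.

**Remark 2.1.** In Algorithm 2.1 we have $d\in\Psi(\bar x)+(\bar x-w)/\lambda$, so $r\in\Psi(\bar x)$. Hence $s^j\in G_t(a^j)$ in Algorithm 2.2. By (6), subtracting $(\hat m,\hat m)$ takes a point of the graph of $G_{2t}$ to the graph of $G_t$, so $r^0\in\Psi(z^0)$. Since the sweep ends at $t=1$, the vector $e$ is always a residual at $u$, and $0\in G(0)$.

**Remark 2.2.** We count prediction steps. Each costs $O(1)$ products with $M$, two resolvents of $T$ and $O(N)$ other operations. Only $O(1)$ vectors are stored.

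The next lemma is the key to the sweep. Once the forces are divided by $t$, points from *different* deformations are almost monotonically related, however far apart they are.

**Lemma 2.5.** Let $G$ be separable with $0\in G(0)$. Let $s\in G_t(a)$ and $s'\in G_{t'}(a')$, and put $h=(Ma+s)/t$ and $h'=(Ma'+s')/t'$. Then

$$\|a\sqcap s\|\le2\chi t\|h\|,\tag{8}$$

$$(h'-h)^\top(a'-a)\ge-12\chi^2\max\{t,t'\}\,(\|h\|^2+\|h'\|^2).\tag{9}$$

**Proof.** Let $\alpha,\sigma,m$ represent $(a,s)$ as in (6), so that $a\sqcap s=tm$. The pair $(a-tm,s-tm)=(\alpha-m,\sigma-m)$ satisfies the hypothesis of Lemma 2.2. Take $v$ from that lemma and put

$$\omega=-Mv,\qquad\rho=a-v,\qquad\pi=s-\omega.$$

Then $M\rho+\pi=th$. The sign conditions give $v_i\omega_i=0$ and $\rho_i\pi_i\ge t^2m_i^2$. Hence $v$ lies in $V=\ker(M+M^\top)$, and

$$\|tm\|^2\le\rho^\top\pi\le t\rho^\top h.\tag{10}$$

By Lemma 2.2, Assumption B and (10),

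$$\begin{aligned}\|\rho\|&\le\|tm\|+\chi\big(t\|h\|+\tfrac54\|tm\|\big)\le\chi t\|h\|+\tfrac32\chi\sqrt{t\|\rho\|\|h\|}\\&\le\tfrac12\|\rho\|+\big(\chi+\tfrac98\chi^2\big)t\|h\|.\end{aligned}$$

Since $\chi\ge4$, we obtain

$$\|\rho\|\le3\chi^2t\|h\|.\tag{11}$$

Together with (10), this proves (8).

Write $G_i=\partial g_i$ with $g_i(0)=0$. Both $g_i$ and its conjugate $g_i^*$ are nonnegative and vanish at $0$. Let $g(x)=\sum g_i(x_i)$, and define

$$F(x)=g(x)+g^*(-Mx),\qquad x\in V.$$

This function does not depend on $t$. We show that $h$ is an approximate subgradient of $F$ at $v$.

For $x\in V$ we have $th^\top x=\pi^\top x-\rho^\top Mx$. So the Fenchel–Young inequality gives

$$F(x)\ge h^\top x-g^*(\pi/t)-g(\rho/t).\tag{12}$$

At $x=v$, the left side exceeds the right side by

$$\sum_i\Big(\big[g_i(v_i)+g_i^*(\pi_i/t)-v_i\pi_i/t\big]+\big[g_i(\rho_i/t)+g_i^*(\omega_i)-\omega_i\rho_i/t\big]\Big).$$

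We claim that the $i$th term is at most $2\rho_i\pi_i/t$. By changing signs, and by exchanging $(g_i,\alpha_i,v_i,\rho_i)$ with $(g_i^*,\sigma_i,\omega_i,\pi_i)$, we may assume $\alpha_i\ge\sigma_i\ge0$. Dropping the index, we then have

$$\omega=0,\quad\pi=t\sigma,\quad0\le v\le\alpha,\quad\rho=\alpha-v+(t-1)\sigma,\quad0\le\rho/t\le\alpha.$$

Since $g(v)\le g(\alpha)$ and $g(\alpha)+g^*(\sigma)=\alpha\sigma$, the first bracket is at most $(\alpha-v)\sigma\le\rho\sigma$. Convexity gives $g(y)\le y\sigma$ on $[0,\alpha]$, so the second bracket is at most $\rho\sigma/t$. The claim follows, and all values involved are finite.

By (10)–(12), therefore,

$$F(x)\ge F(v)+h^\top(x-v)-6\chi^2t\|h\|^2,\qquad x\in V.$$

Construct $v',\rho'$ from $(a',s')$ in the same way, and let $\bar t=\max\{t,t'\}$. Adding this inequality at $x=v'$ to its counterpart at $x=v$ gives

$$(h'-h)^\top(v'-v)\ge-6\chi^2\bar t\,(\|h\|^2+\|h'\|^2).$$

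By (11), $|(h'-h)^\top(\rho'-\rho)|\le3\chi^2\bar t(\|h\|+\|h'\|)^2$. These two estimates yield (9). Q.E.D.

We turn to Algorithm 2.1. The operator (7) is maximal monotone and strongly monotone with modulus $\mu$. So $Z=\Psi^{-1}$ is everywhere defined, monotone and Lipschitz with constant $1/\mu$. Let $z^*=Z(0)$, and define

$$\Gamma(r,r')=\int_0^1\big(Z(r+\tau(r'-r))-z^*\big)^\top(r'-r)\,d\tau,\qquad f(r)=r^\top(Z(r)-z^*)-\Gamma(0,r).$$

If $\Psi$ were a gradient, $f(r)$ would be the objective gap at $Z(r)$. In general it is a good enough substitute.

**Lemma 2.6.** Let $\tilde G$ be separable, $z=Z(r)$ and $z'=Z(r')$. Then $0\le f(r)\le\|r\|^2/\mu$, and

$$f(r')\le f(r)+r'^\top(z'-z)+\chi\|r\|\|r'\|,\tag{13}$$

$$f(r)\le r^\top(z-z^*)-\tfrac\mu2\|z-z^*\|^2+\chi\|r\|^2.\tag{14}$$

**Proof.** We first show that

$$|\Gamma(0,r)+\Gamma(r,r')-\Gamma(0,r')|\le\chi\|r\|\|r'\|.\tag{15}$$

Suppose that each $\tilde G_i$ is a smooth function. Then the Jacobian $C$ of $Z$ has the form treated in Lemma 2.3. By Green's theorem, the left side of (15) is the modulus of an integral of $r'^\top(C-C^\top)r$ over a parameter triangle of area $1/2$. This gives (15).

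In general, take the Yosida approximation of $\tilde G_i$ with parameter $\delta$ and mollify it with radius $\delta^2$. The result is smooth and nondecreasing, and lies uniformly within $\delta$ of the Yosida approximation. Let $\Psi_\delta$ and $Z_\delta$ be the resulting operators. If $r=(M+\mu I)z+\tilde q+s$ with $s\in\tilde G(z)$, then $\Psi_\delta(z+\delta s)\to r$ as $\delta\to0$. The maps $Z_\delta$ share the Lipschitz constant $1/\mu$, so they converge to $Z$ locally uniformly. Thus (15) passes to the limit.

Monotonicity and Lipschitz continuity give

$$0\le\Gamma(r,r')-(z-z^*)^\top(r'-r)\le\frac{\|r'-r\|^2}{2\mu},\tag{16}$$

and also $0\le\Gamma(0,r)\le r^\top(z-z^*)\le\|r\|^2/\mu$. This proves the bounds on $f$. The left inequality in (16), with (15), proves (13).

For (14), take $r'=r-\mu(z-z^*)$. Strong monotonicity gives $\|r'\|\le\|r\|$. By (15) and the right inequality in (16),

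$$0\le\Gamma(0,r')\le\Gamma(0,r)-\tfrac\mu2\|z-z^*\|^2+\chi\|r\|^2.$$

This is (14). Q.E.D.

**Lemma 2.7.** For each $k$, Algorithm 2.1 makes at most $2+2\lambda\ln(8\lambda)$ prediction steps. If $\tilde G$ is separable and $\nu\ge\chi$, then

$$\|r^k\|\le\frac2\theta(1-\theta)^{k/2}\|r^0\|.\tag{17}$$

**Proof.** Let $x^*$ be the zero of $\Psi+(\cdot-w)/\lambda$. By Remark 2.1, $d^\top(\bar x-x^*)\ge\|\bar x-x^*\|^2/\lambda$. Since $\|B\|\le1/2$,

$$\begin{aligned}\|x-d-x^*\|^2&=\|x-x^*\|^2-\|x-\bar x\|^2+\|B(x-\bar x)\|^2-2d^\top(\bar x-x^*)\\&\le\|x-x^*\|^2-\tfrac34\|x-\bar x\|^2-\tfrac2\lambda\|\bar x-x^*\|^2\\&\le(1-1/\lambda)\|x-x^*\|^2.\end{aligned}$$

After $i$ corrections, therefore, $\|d\|\le2(1-1/\lambda)^{i/2}\|w-x^*\|$. Also $\|\bar x-x^*\|\le\lambda\|d\|$, which gives

$$\lambda\|r\|\ge\|w-x^*\|-2\lambda\|d\|.$$

For $i\ge2\lambda\ln(8\lambda)$ we have $4\lambda\|d\|\le\|w-x^*\|$, and so $\|d\|\le\|r\|/2$. This proves the first assertion.

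For the second, translate so that $z^*=0$. Write $z,r,p$ for iterate $k$ and use primes for iterate $k+1$. The test in Step 3 gives

$$r'^\top(w-z')=\lambda r'^\top(r'-d)\ge\tfrac\lambda2\|r'\|^2.\tag{18}$$

Put $E=f(r)+\frac\mu2\|p\|^2+\frac\nu2\|r\|^2$. By convexity of the squared norm,

$$\tfrac\mu2\|p'\|^2\le(1-\theta)\tfrac\mu2\|p\|^2+\theta\tfrac\mu2\|z'\|^2-\theta r'^\top\big((1-\theta)p+\theta z'\big)+\tfrac\nu2\|r'\|^2.$$

Add $1-\theta$ times (13) and $\theta$ times (14) at $r'$. Using $2\|r\|\|r'\|\le\|r\|^2+\|r'\|^2$ and the definition of $w$, we get

$$E'\le(1-\theta)E+(1-\theta^2)r'^\top(z'-w)+\tfrac{3+\theta}2\nu\|r'\|^2.$$

By (18) and $\theta\le1/2$, the last two terms sum to at most $(\frac74-\frac{15}8)\nu\|r'\|^2\le0$. Initially $E\le2\|r^0\|^2/\mu$, and always $E\ge\frac\nu2\|r\|^2$. This gives (17). Q.E.D.

We can now show that a sweep succeeds once $\nu$ is large enough.

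**Lemma 2.8.** Let $T$ be strongly monotone with modulus $\eta$. If $\nu\ge\chi$, then $\|e^+\|\le\|e\|/2$ in Step 3 of Algorithm 2.2.

**Proof.** Let $b=\|e\|$ and $\gamma=\mu\nu^2=1/(2000L)$. For $j\ge1$, put

$$t_j=2^{L-j},\qquad h^j=(Ma^j+s^j)/t_j,\qquad e^j=e+h^j.$$

Let $u^*$ solve (4), and put $a^*=u^*-u$. Then $-e-Ma^*\in G_1(a^*)$, and $\|a^*\|\le b/\eta\le t_1b$. We attach to this point the values $h^0=-e$ and $e^0=0$. We prove by induction that

$$\|e^j\|^2\le\frac{j}{8L}\,b^2.\tag{19}$$

Assume (19) for $j-1$, so that $\|e^{j-1}\|\le b/2$ and $\|h^{j-1}\|\le3b/2$. Write $t=t_j$.

We first bound the inner error. For $j=1$ we have $r^0=te$. For $j\ge2$,

$$r^0=2th^{j-1}+te-(M+I+\mu I)\hat m,$$

and (8) gives $\|\hat m\|\le3\chi tb$. In both cases $\|r^0\|\le5\nu tb$. By (17) and the choice of $k^*$, the output satisfies $\|r\|\le\mu tb$.

Let $\hat a=a^{j-1}$ for $j\ge2$, and $\hat a=a^*$ for $j=1$. Since $r=te^j+\mu(a^j-a^{j-1})$, we can write

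$$a^j-\hat a=-\frac t\mu(e^j-\xi),\qquad\|\xi\|\le2\mu b.$$

Indeed, $\xi=r/t$ for $j\ge2$, and $\xi=(r-\mu a^*)/t$ for $j=1$. The deformation parameters of $\hat a$ and $a^j$ are at most $2t$. So (9) gives

$$(e^j-e^{j-1})^\top(e^j-\xi)\le24\gamma\big(\|h^{j-1}\|^2+\|h^j\|^2\big).$$

Twice the left side is at least $\|e^j\|^2-\|e^{j-1}\|^2-\|\xi\|^2$. Moreover, $\|\xi\|^2\le\gamma b^2$ and $\|h^j\|^2\le2b^2+2\|e^j\|^2$. Hence

$$\|e^j\|^2\le\|e^{j-1}\|^2+205\gamma b^2+96\gamma\|e^j\|^2.$$

As $\gamma\le1/2000$, this first gives $\|e^j\|^2\le0.4b^2$. Substituting back, we obtain $\|e^j\|^2\le\|e^{j-1}\|^2+250\gamma b^2$, which proves (19). Finally, $e^L=e^+$. Q.E.D.

For the two main results, let $\Delta$ be the distance from $u^0$ to the solution set of (4), and let $\ell=\log_2(2+\Delta/\varepsilon)$. The implied constants are absolute.

**Theorem 2.1.** Let Assumptions A and B hold, and let $T$ be strongly monotone with modulus $\eta\in(0,1/2]$. Algorithm 2.2 returns $e\in Mu+T(u)$ with $\|e\|\le\varepsilon$ after

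$$O\big((\kappa L)^{3/2}\log^2(2\kappa L)\;\ell\big)$$

prediction steps, where $L=1+\lceil\log_2(1/\eta)\rceil$.

**Proof.** By the first part of Lemma 2.7, a sweep with any value of $\nu$ costs

$$O(Lk^*\nu\log\nu)=O\big((L\nu)^{3/2}\log^2(L\nu)\big)$$

prediction steps. By Lemma 2.8, $\nu$ is doubled only when $\nu<\chi$. Thus $\nu\le2\chi$ throughout, and the costs of the rejected sweeps are dominated by a geometric sum.

The map $x\mapsto(I+T)^{-1}(x-Mx)$ has Lipschitz constant $5/4$ and fixes the solution. So in Step 0 we have $\|u^0-u\|\le9\Delta/4$ and $\|e\|\le3\Delta$. Every accepted sweep at least halves $\|e\|$, so there are $O(\ell)$ of them. Q.E.D.

**Theorem 2.2.** Let Assumptions A–C hold. For $i=0,1,\dots$, put $\eta=2^{-2^i}$ and apply Algorithm 2.2 to $T+\eta(\cdot-u^0)$, starting from $u^0$, with tolerance $\varepsilon/4$. From the output $(u,e)$, form

$$\tilde e=e-\eta(u-u^0)\in Mu+T(u),$$

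and stop if $\|\tilde e\|\le\varepsilon$. This procedure stops after a total of

$$O\big(\kappa^{3/2}\ell^{5/2}\log^2(2\kappa\ell)\big)$$

prediction steps.

**Proof.** A resolvent of the regularized operator is a resolvent of $T$ at a rescaled point. Let $u_\eta$ be the regularized solution. For each solution $u^*$ of (4), monotonicity gives $(u_\eta-u^0)^\top(u_\eta-u^*)\le0$. Hence $\|u_\eta-u^0\|\le\Delta$. Strong monotonicity gives $\eta\|u-u_\eta\|\le\varepsilon/4$. Therefore

$$\|\tilde e\|\le\varepsilon/2+\eta\Delta.$$

The procedure stops at the latest when $\eta\Delta\le\varepsilon/2$, so the last run has $L=1+2^i=O(\ell)$. Summing the bounds of Theorem 2.1 over $i$ finishes the proof. Q.E.D.

## 3 Examples and Extensions

The results of this section are analytic. We report no numerical experiments.

**Example 1.** We first show that the method of [1] admits no bound like (3). Take

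$$H=0,\quad A=(1,1),\quad b=1,\quad c=(\delta,0)^\top,\quad X=R^2_+,\quad Y=[-1,1].$$

A similar program is tested in [9]. Here $\kappa=\sqrt2$ for every $\delta$. Start from $x^0=(\frac12,\frac12)^\top$, $y^0=\delta/2$, $z^0=0$. Allow any parameters $\mu_k\ge\mu_{\min}>0$, and let $0<\delta\le\min\{1,\mu_{\min}\}/4$.

Substitute into formulas (10)–(15) of [1], whose relaxation factor is $\tau\in(0,2)$. As long as $x_1^k\ge1/4$, the variables $y,z$ stay fixed and

$$x^{k+1}=x^k-\frac{\tau\delta}{2\mu_k}(1,-1)^\top.$$

So the residual equals $\delta/\sqrt2$ for at least $\mu_{\min}/(4\delta)$ iterations. With $\varepsilon=\delta/2$ this count has order $1/\varepsilon$, while the count in Theorem 2.2 is polylogarithmic in $1/\varepsilon$.

**Example 2.** Let $H=0$, and let $A$ be totally unimodular with $p$ rows. A submatrix of $A$ of rank $r$ contains a nonsingular $r\times r$ block whose inverse has entries $0,\pm1$. By interlacing, its nonzero singular values are at least $1/p$. The nonzero singular values of a principal submatrix of $M$ are those of a submatrix of $A$. Therefore $\kappa\le p\|A\|$.

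Up to logarithms, a solvable problem thus takes $(p\|A\|)^{3/2}$ steps. For linear programs with $n$ columns this is at most $p^{3/2}n^{3/4}\|A\|_1^{3/4}$. The bound in [10] is $p^2n^{3/2}\|A\|_1^2$, with accuracy measured there by infeasibility and objective error.

Our bound also allows any maximal monotone cost on each variable, because such costs belong to $T$. For the spatial price problem in [1], with $m$ supply and $n$ demand markets, $p=m+n$ and $\|A\|=\sqrt{m+n}$. The count is $(m+n)^{9/4}$ up to logarithms. Costs, supplies and demands enter only through $\ell$.

The simple sets in [1] also include a ball and its intersection with an orthant. They can be treated because Theorem 2.1 is uniform over diagonal terms.

**Corollary 3.1.** Let Assumption B hold. Let $\Omega$ be the intersection of a box containing $0$ with a fixed number $p$ of sets $\{u\mid\|P_ju\|\le r_j\}$, where the $P_j$ are coordinate projections and $r_j>0$. Suppose (1) has a solution of norm at most a known $\Delta>0$. Put

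$$\Theta=2+\kappa+\Delta+\|q\|+1/\varepsilon+\sum_j(r_j+1/r_j).$$

Then a point with $\|u-P_\Omega[u-Mu-q]\|\le\varepsilon$ can be found in $O_p(\kappa^{3/2}\log^{p+5}\Theta)$ prediction steps.

**Proof.** Put $\eta=\min\{1/2,\varepsilon/(2\Delta)\}$. The stated error measure has Lipschitz constant at most $3$, and is at most $\varepsilon/2$ at the solution of $\mathrm{LVI}(M+\eta I,q,\Omega)$. So it suffices to approximate, within a distance $\delta=\Theta^{-O_p(1)}$, the solution $u^*$ of $\mathrm{LVI}(M+D,q,\Omega)$ for any diagonal $D\ge\eta I$. All such solutions have norm at most $\|q\|/\eta$. We use induction on $p$. For $p=0$, apply Theorem 2.1 with $T=D+q+N_\Omega$, starting point $0$ and tolerance $\eta\delta$.

For $p\ge1$, drop the last constraint $\|Pu\|\le r$, and let $u(\beta)$ solve the remaining problem with $D+\beta P$ in place of $D$. The origin satisfies the dropped constraint strictly. Hence $u^*=u(\beta^*)$ for some $\beta^*\ge0$ with $\beta^*(\|Pu^*\|-r)=0$. Testing the inequality at $0$ gives $\beta^*\le\bar\beta=1+\|q\|^2/(\eta r^2)$.

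Put $\rho=\|Pu(\beta)\|$ and $\rho^*=\|Pu^*\|$. Strong monotonicity, the Cauchy–Schwarz inequality and complementarity give

$$\eta\|u(\beta)-u^*\|^2\le(\beta^*\rho^*-\beta\rho)(\rho-\rho^*)\le\rho^*(\beta^*-\beta)(\rho-r).\tag{20}$$

Consequently $\rho>r$ implies $\beta\le\beta^*$, and $\rho<r$ implies $\beta\ge\beta^*$.

Bisect $[0,\bar\beta]$, computing each $u(\beta)$ within $\delta'$. Stop when the computed value of $\rho$ is within $\delta'$ of $r$, or the interval is shorter than $\delta'$. Until then all comparisons are correct. At the end one factor on the right of (20) is at most $2\delta'$ in modulus, and the others have known bounds of size $\Theta^{O(1)}$. So some $\delta'=\delta^2\Theta^{-O(1)}$ suffices, and the bisection makes $O_p(\log\Theta)$ calls. Q.E.D.

The acceleration alone does not need a box. On any polyhedron it improves the order $1/\varepsilon$ to $1/\sqrt\varepsilon$, up to logarithms, with a constant independent of $q$.

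**Corollary 3.2.** Let $\Omega$ be a polyhedron, let Assumption B hold, and let a solution of (1) lie within a known distance $\Delta$ of $u^0$. Suppose a known $\nu\ge4$ satisfies $\|(Q^\top MQ)^+\|\le\nu$ whenever the columns of $Q$ form an orthonormal basis of the direction space of a face of $\Omega$. For $\varepsilon\le\Delta/(2\nu)$, a residual of norm at most $\varepsilon$ can be found with

$$O\big(\sqrt{\nu\Delta/\varepsilon}\,\log\nu\,\log(\Delta/\varepsilon)\big)$$

projections and products with $M$.

**Proof.** In (7) take $\tilde G=N_\Omega$, $\mu=\varepsilon/(2\Delta)$ and $\tilde q=q-\mu u^0$. Then $Z$ is piecewise affine, with linear parts $Q(Q^\top MQ+\mu I)^{-1}Q^\top$. By the last paragraph of the proof of Lemma 2.3, each of these is a symmetric matrix plus a matrix of norm at most $\nu$. Mollifying $Z$ gives (15) with $\nu$ in place of $\chi$. Lemmas 2.6 and 2.7 use separability only through (15), so they apply.

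One projection, as in Step 0 of Algorithm 2.2, gives a starting pair with $\|r^0\|=O(\Delta)$. Choose $k^*$ from (17) so that $\|r^{k^*}\|\le\varepsilon/4$. As in Theorem 2.2, the residual of (1) is then at most $\varepsilon/2+\mu\Delta=\varepsilon$. The cost is $O(k^*\nu\log\nu)$, which is the stated bound. Q.E.D.

## 4 Conclusions

A solvable monotone linear variational inequality on a box can be solved by projections and products with $M$ in $\kappa^{3/2}$ steps, up to logarithmic factors. The number $\kappa$ depends only on the principal submatrices, and the method adapts to it by a residual test.

The result has limits. The analysis assumes exact arithmetic, and its constants are not tuned for practice. Like a Hoffman constant, $\kappa$ can be very large. When $M$ itself is strongly monotone, the classical linear bound can be smaller than ours. Two questions remain open here: whether the exponent $3/2$ can be lowered to $1$, and whether the dependence on $\varepsilon$ in Corollary 3.2 can be made polylogarithmic under the same condition on faces.

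## References

[1] J. Liu, Self-adaptive prediction-correction method for constrained linear variational inequality problems. *Advanced Modeling and Optimization*, **14**(1) (2012).

[2] B.S. He, A new method for a class of linear variational inequalities. *Mathematical Programming*, **66** (1994), 137–144.

[3] M.V. Solodov, P. Tseng, Modified projection-type methods for monotone variational inequalities. *SIAM Journal on Control and Optimization*, **34** (1996), 1814–1830.

[4] D.R. Han, H.K. Lo, Z.W. Wang, A simple self-adaptive alternating direction method for linear variational inequality problems. *Computers and Mathematics with Applications*, **53** (2007), 1595–1604.

[5] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *Conference on Learning Theory*, 2020.

[6] P. Tseng, On linear convergence of iterative methods for the variational inequality problem. *Journal of Computational and Applied Mathematics*, **60** (1995), 237–252.

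[7] D. Applegate, O. Hinder, H. Lu, M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Mathematical Programming*, **201** (2023), 133–184.

[8] Y. Shehu, A parameter-free adaptive reflected gradient method for monotone variational inequalities. arXiv:2609.18355.

[9] O. Hinder, Worst-case analysis of restarted primal-dual hybrid gradient on totally unimodular linear programs. arXiv:2309.03988.

[10] R. Cole, C. Hertrich, Y. Tao, L.A. Végh, A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959.

[11] J. Zhang, M. Hong, S. Zhang, On lower iteration complexity bounds for the convex concave saddle point problems. *Mathematical Programming*, **194** (2022), 901–935.

[12] R.K. Ahuja, A.V. Goldberg, J.B. Orlin, R.E. Tarjan, Finding minimum-cost flows by double scaling. *Mathematical Programming*, **53** (1992), 243–266.

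[13] A.J. Hoffman, On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, **49** (1952), 263–265.

[14] R.T. Rockafellar, *Network Flows and Monotropic Optimization*. Wiley, 1984.

[15] A. Ben-Tal, M. Teboulle, A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, **139** (1990), 165–170.

[16] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, **38** (2000), 431–446.

[17] O. Güler, New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, **2** (1992), 649–664.

[18] R.D.C. Monteiro, B.F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, **23** (2013), 1092–1125.

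[19] R.T. Rockafellar, R.J.-B. Wets, *Variational Analysis*. Springer, 1998.
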